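\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Problem}{Problem}[section]
\newcommand{\CombCI}{\textup{\textsc{CombCI}}}
\newcommand{\VC}{\textup{\textsc{Vertex-Cover}}}

\begin{document}

\title{Multivariate Confidence Intervals in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence area summarizes $n$ vectors in $\mathbb{R}^m$ by one interval per variable, and lets each vector miss up to $l$ of the intervals. Korpela, Oikarinen, Puolam\"aki and Ukkonen showed that minimizing the total width is NP-hard. By rounding a linear program, they also obtained an $(l+1)$-approximation for the one-sided problem in which no vector is discarded. We prove their approximation theorem with a short counting argument. The algorithm updates the intervals once per vector, uses no linear programming, and takes $O(nm)$ time. We also prove their hardness theorem with a single reduction. The same arguments settle their two open questions: the ratio $l+1$ is attainable for two-sided areas when $l$ is fixed, and no ratio independent of $l$ is attainable unless $\mathrm{P}=\mathrm{NP}$.
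\end{abstract}

\section{Introduction}

A collection of curves is often displayed together with a band that shows where its typical members run. If the band has to contain these curves at every point, a few brief spikes can make it very wide. Korpela, Oikarinen, Puolam\"aki and Ukkonen \cite{KOPU} therefore allow each curve to leave the band in up to $l$ positions, and allow $k$ curves to be ignored altogether. Their problem \CombCI{} asks for the narrowest such band, which they call a \emph{confidence area}.

The main theorem of \cite{KOPU} states that, when $k=0$ and the lower boundary is fixed, the optimum can be approximated within a factor of $l+1$ in polynomial time. Its proof sorts every column of the data and sets up an integer program with a variable for each data entry. It then solves the linear relaxation, rounds the solution, and verifies the rounding in three lemmas.

Here we replace all of this with one rule: \emph{for each vector in turn, stretch all intervals towards it at the same speed, each one stopping when it reaches the vector, and halt as soon as at most $l$ have not reached it}. The $l+1$ longest stretches of a step are then equally long. An optimal area misses the vector in at most $l$ positions, so it contains all but at most $l$ of the stretches. In particular it contains a longest one, which pays for those it misses. Two examples show how the rule works.

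\subsection*{Example 1: a run of the algorithm.}
Let $m=3$ and $l=1$, and fix the lower boundary at zero. The upper boundary also starts at zero. In each step it rises by its gap to the current vector, capped at the second largest gap.
\begin{center}
\begin{tabular}{c|c|c|c}
vector & gaps & cap & new upper boundary\\
\hline
$(5,3,1)$ & $(5,3,1)$ & $3$ & $(3,3,1)$\\
$(4,0,6)$ & $(1,0,5)$ & $1$ & $(4,3,2)$\\
$(2,7,4)$ & $(0,4,2)$ & $2$ & $(4,5,4)$
\end{tabular}
\end{center}
The result has size $13$. The optimal boundary $(5,0,4)$ has size $9$, and at least half of the length added in each step lies below it.

\subsection*{Example 2: the role of the cap.}
Keep $l=1$ and the lower boundary at zero. Closing every gap is wasteful: the single vector $(M,1)$ with $M$ large would cost $M+1$, while the optimum is $1$. Making only the cheapest repair is wasteful too. For the vectors $e_i+2e_m$ with $i<m$, where $e_i$ is the $i$th unit vector, it would cost $m-1$, while the boundary $2e_m$ costs $2$. The capped rule pays $2$ on the first instance and at most $4$ on the second.

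\subsection*{Contributions}
\begin{itemize}
\item We give an elementary proof of the approximation theorem \cite[Theorem 4.2]{KOPU}, with the same ratio for every $l$ and with linear running time.
\item We prove the hardness theorem \cite[Theorem 4.1]{KOPU} by one reduction that works for every $k$. The reduction also rules out a ratio independent of $l$.
\item We extend the guarantee to two-sided areas for fixed $l$, and show that such an extension is NP-hard when $l$ is part of the input.
\end{itemize}
After reviewing earlier work in Sec.~\ref{sec:related} and fixing notation in Sec.~\ref{sec:def}, we state the results in Sec.~\ref{sec:theory} and the algorithms in Sec.~\ref{sec:alg}. Sec.~\ref{sec:concl} contains closing remarks, and the appendix contains all proofs.

\section{Related work}
\label{sec:related}

The case $l=0$ is the minimum width envelope problem, shown to be NP-hard in \cite{KPG}. Tatti \cite{Tatti} gave an $O(\sqrt n)$-approximation for it. He requires the band to contain a given seed vector, a device that we use as well. Exact methods for confidence bands are studied in \cite{Berg}. On binary data the one-sided problem with $k=0$ is a set multicover problem, for which ratios of the present type are classical; see \cite{PSW}.

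The work closest to ours is that of Koufogiannakis and Young \cite{KY}, which generalizes the vertex cover algorithm of Bar-Yehuda and Even \cite{BE}. They repeatedly raise the variables of an unmet covering constraint, and obtain ratio $\Delta$ when each constraint involves at most $\Delta$ variables. Applied directly to one-sided \CombCI, this gives ratio $m$. One can get $l+1$ by splitting the constraint of each vector into $\binom{m}{l+1}$ constraints, supplying a way to find an unmet one, and bounding the number of iterations. We have not seen that derivation in print, but it is the shortest route to the theorem that we know from existing methods.

The idea of charging the growth of a solution to the part of an optimum that it fills is taken from \cite{BE,KY}, and truncating quantities at a threshold is also familiar in covering problems, e.g., from \cite{BY}. What we add is the capped step, which moves up to $m$ variables at once and still loses only a factor of $l+1$. It makes the auxiliary constraints, the search among them, and the termination argument unnecessary.

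Our hardness proof starts from \VC, as does the one in \cite{KOPU}. That proof adds two special vectors to pin down the lower boundary, and appeals to \cite{KPG} for $k>0$; ours needs neither step. For two-sided areas we alter a few positions of one input vector, an idea borrowed from algorithms for the closest string problem \cite{GNR}.

\section{Problem definition}
\label{sec:def}

The data consist of vectors $x_1,\ldots,x_n\in\mathbb{R}^m$, and $x_i(j)$ is the entry of $x_i$ in position $j$. We use the notions of \cite{KOPU}, written in terms of intervals.

\begin{Definition}
A \emph{confidence area} is a tuple $B=(B_1,\ldots,B_m)$ of nonempty closed bounded intervals. Its \emph{size} $A(B)$ is the sum of their lengths. The \emph{error} of a vector $x$ is the number of positions $j$ with $x(j)\notin B_j$. The area \emph{contains} $x$ if this error is zero.
\end{Definition}

\begin{Problem}[\CombCI]
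Call $B$ a \emph{$(k,l)$-confidence area} if at most $k$ of the data vectors have error greater than $l$. Given the data and integers $k,l\ge0$, find a $(k,l)$-confidence area of minimum size.
\end{Problem}

In the \emph{one-sided} problem a lower boundary $c\in\mathbb{R}^m$ is given, the intervals have the form $B_j=[c(j),u(j)]$, and only entries above $u(j)$ count as errors. Raising each entry $x_i(j)<c(j)$ to $c(j)$ does not change this problem. We therefore assume that $x_i(j)\ge c(j)$ in one-sided instances, so that the two notions of error agree. Throughout we also assume $l<m$, since otherwise every area is feasible.

\section{Theoretical observations}
\label{sec:theory}

\subsection{Complexity and approximability}

The first two theorems contain the theorems of \cite{KOPU} that bear the same numbers.

\begin{Theorem}
\label{thr:np}
For every fixed $k\ge0$ and $l\ge1$, both \CombCI{} and its one-sided variant are NP-hard. A polynomial time $\rho$-approximation for either gives one for \VC{} in $(l+1)$-uniform hypergraphs.
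\end{Theorem}

The reduction represents each edge by all binary vectors supported on it.

\begin{Theorem}
\label{thr:app}
The one-sided \CombCI{} problem with $k=0$ can be approximated within a factor of $l+1$ in $O(nm)$ time. More generally, given any data and any $c\in\mathbb{R}^m$, one can find in $O(nm)$ time a $(0,l)$-confidence area $I$ such that
\[
A(I)\le(l+1)\,A(B)
\]
for every $(0,l)$-confidence area $B$ that contains $c$.
\end{Theorem}

The proof shows that at least a fraction $1/(l+1)$ of the length added in each step lies inside $B$.

It is asked in \cite{KOPU} whether the ratio can be made independent of $l$. For every fixed $r\ge3$ and $\varepsilon>0$, it is NP-hard to approximate \VC{} in $r$-uniform hypergraphs within $r-1-\varepsilon$ \cite{DGKR}. By Theorem~\ref{thr:np}, ratio $l-\varepsilon$ is thus NP-hard for every $l\ge2$, and the answer is negative unless $\mathrm{P}=\mathrm{NP}$. Under the Unique Games Conjecture the hypergraph bound becomes $r-\varepsilon$ for every $r\ge2$ \cite{KR}, which makes $l+1$ the best possible constant. A proof of that conjecture is announced in \cite{UG}; we do not rely on it.

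\subsection{Two-sided confidence areas}

The other question in \cite{KOPU} is whether the guarantee survives when both boundaries are free. The answer depends on whether $l$ is fixed.

\begin{Theorem}
\label{thr:two}
Two-sided \CombCI{} with $k=0$ can be approximated within a factor of $l+1$ in $O((nm)^{l+1})$ time. If $l$ is part of the input, no polynomial time algorithm achieves any finite ratio unless $\mathrm{P}=\mathrm{NP}$.
\end{Theorem}

In view of Theorem~\ref{thr:app}, the only remaining task is to locate one point of an optimal area.

\section{Algorithms}
\label{sec:alg}

\subsection{Capped growth (\textsc{cg})}

Given a starting point $c$, set $I_j=[c(j),c(j)]$ for all $j$. Then perform the following step for $i=1,\ldots,n$, and return $I=(I_1,\ldots,I_m)$.
\begin{enumerate}
\item For each $j$, let $d(j)$ be the distance from $x_i(j)$ to $I_j$.
\item Let $t$ be the $(l+1)$th largest of $d(1),\ldots,d(m)$, counted with multiplicity.
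\item Extend each $I_j$ towards $x_i(j)$ by the length $\min\{d(j),t\}$.
\end{enumerate}
A step takes $O(m\log m)$ operations if $t$ is found by sorting, and $O(m)$ with linear time selection \cite{BFPRT}. For rational input the bit complexity is polynomial as well: once denominators are cleared, every endpoint is an integer within the range of the input.

\subsection{Choosing the starting point}
\label{sec:start}

In the one-sided problem, $c$ is the given lower boundary. In the two-sided problem, we try every vector obtained from $x_1$ by replacing at most $l$ entries, each with the entry of some data vector in the same position. There are at most $(nm)^l$ such candidates. We run \textsc{cg} from each of them and keep the smallest area.

\section{Concluding remarks}
\label{sec:concl}

The ratio $l+1$ has a plain explanation: an area that may miss a vector only $l$ times cannot avoid all of $l+1$ equally long stretches towards it. Because \textsc{cg} reads each vector once and stores only the current intervals, it also applies to data that arrive as a stream. Our guarantees concern the worst case, and we have not compared \textsc{cg} experimentally with the heuristics of \cite{KOPU}.

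\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thr:np}}

Take an $(l+1)$-uniform hypergraph on the vertices $1,\ldots,m$. For each edge $e$, put into the data $k+1$ copies of each of the $2^{l+1}$ binary vectors that vanish outside $e$. In the one-sided variant let $c=0$.

Given a vertex cover $C$, set $B_j=[0,1]$ for $j\in C$ and $B_j=[0,0]$ otherwise. A vector of the edge $e$ can miss only the intervals indexed by $e\setminus C$, and there are at most $l$ of these. Hence $B$ is feasible in both variants, and $A(B)=|C|$.

Conversely, given a $(k,l)$-confidence area $B$, let $C$ be the set of all $j$ such that $B_j$ contains both $0$ and $1$. Then $|C|\le A(B)$. If some edge $e$ avoided $C$, we could choose for every $j\in e$ a value in $\{0,1\}\setminus B_j$. These values define a data vector whose $k+1$ copies all have error at least $l+1$, which is impossible. So $C$ is a vertex cover.

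The two optima are therefore equal, and a $\rho$-approximate area yields a $\rho$-approximate cover. Finally, \VC{} is NP-hard in graphs \cite{Karp}, and hence in $(l+1)$-uniform hypergraphs, by padding each edge with $l-1$ new vertices of its own. \qed

\subsection{Proof of Theorem \ref{thr:app}}

Run \textsc{cg} from $c$. After step $i$ we have $x_i(j)\notin I_j$ only if $d(j)>t$, which holds in at most $l$ positions. Intervals never shrink, so the output is a $(0,l)$-confidence area.

Let $B$ be a $(0,l)$-confidence area containing $c$. Call the piece added to $I_j$ in step $i$ \emph{good} if $x_i(j)\in B_j$, and \emph{bad} otherwise; a piece may be empty. Let $g$ and $b$ be the total lengths of the good and the bad pieces over all steps, so that $A(I)=g+b$.

A good piece lies between $c(j)$ and $x_i(j)$, and therefore inside $B_j$. The pieces added to one interval are disjoint, so $g\le A(B)$.

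In any one step, all pieces have length at most $t$, at least $l+1$ have length exactly $t$, and at most $l$ are bad. The step thus contributes at most $lt$ to $b$ and at least $t$ to $g$. Summing over the steps gives $b\le lg$, and so
\[
A(I)=g+b\le(l+1)\,g\le(l+1)\,A(B).
\]

In a one-sided instance every feasible area contains the lower boundary $c$. No entry lies below $c$, so \textsc{cg} extends intervals only upwards and its output is one-sided. \qed

\medskip
\noindent\emph{Remark.} One may prefer to count the original entries below $c$ as errors. If $x_i$ has $s_i$ such entries, raise them to $c$ as before and use $l-s_i$ in place of $l$ in step $i$. The instance is infeasible if some $s_i>l$. Otherwise the same proof applies, because $l-s_i\le l$.

\subsection{Proof of Theorem \ref{thr:two}}

Let $B$ be an optimal area. We may assume that each $B_j$ contains one of $x_1(j),\ldots,x_n(j)$, since an interval containing none can be replaced by the point $x_1(j)$. The vector $x_1$ misses at most $l$ intervals. Replacing its entry in each such position $j$ by a data entry that lies in $B_j$ gives a candidate of Sec.~\ref{sec:start} that is contained in $B$. By Theorem~\ref{thr:app}, every run of \textsc{cg} returns a feasible area, and the run from this candidate returns one of size at most $(l+1)A(B)$. There are at most $(nm)^l$ runs, each taking $O(nm)$ time.

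For the second claim we use a theorem of Frances and Litman \cite{FL}: given binary vectors $x_1,\ldots,x_n$ and an integer $l$, it is NP-complete to decide whether some binary vector is within Hamming distance $l$ of all of them. Such a vector is a $(0,l)$-confidence area of size zero. Conversely, a $(0,l)$-confidence area of size zero is a single point, and changing its non-binary coordinates to $0$ increases no error. An algorithm with a finite ratio returns size zero exactly when the optimum is zero, so it decides this problem. \qed

\end{document}
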